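\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\mura}{\textsc{MuRA}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\qry}{\mathrm{qry}}
\newcommand{\Lpre}{L_{\mathrm{pre}}}
\newcommand{\Lpost}{L_{\mathrm{post}}}
\DeclareMathOperator{\rank}{rank}

\title{Multi-Hop Retrieval in One Conventional Hybrid Block\\ with Polynomially Sublinear Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conventional hybrid block has one attention layer surrounded by recurrent layers, so each token consults the KV cache only once. Eitan, Yehudai and Maron showed that such a block needs capacity $\Omega(\sqrt n)$ to compose functions on a domain of size $n$, and proposed adding retrieval hops to the architecture. They left open how much recurrence can achieve without these hops. The available upper bound, $O(n\log n)$, stores an entire function table. We prove that for every fixed $m\geq2$, one conventional block computes $m$-function composition exactly with capacity $n^{1-\Omega(1/\log^2 m)}$. Its attention layer copies only $n^{\gamma}$ input tokens per position, for an arbitrarily small constant $\gamma>0$. The same holds for exact-match multi-hop retrieval at all positions of a sequence. Both recurrence after attention and polynomially many bits of attention output are necessary for such a saving. The proof rests on a general theorem: any constant-depth network of small gates can be evaluated at any output from a few non-adaptive reads and a polynomially sublinear sketch, which a recurrent layer can build online. As a consequence, sorting, function inversion and constant-round massively parallel computations have non-adaptive data structures with $n^{\gamma}$ probes and $n^{1-\delta}$ bits of advice.
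\end{abstract}

\section{Introduction}

Hybrid language models have two kinds of memory. An attention layer keeps a KV cache with an entry for every earlier token, but a token must choose all of its queries before it sees any answer. A recurrent layer can process information sequentially, but must fit what it remembers into a bounded state. Multi-hop reasoning is difficult for both. In its standard formalization, the model reads tables for $f_1,\dots,f_m:[n]\to[n]$, then a query $x$, and must return $(f_1\circ\cdots\circ f_m)(x)$. The attention layer does not know which entries to read, and the recurrent layers learn $x$ only after the tables have gone by.

Eitan, Yehudai and Maron~\cite{eym} studied this task for a \emph{conventional hybrid block}, in which one attention layer is preceded and followed by recurrent layers. They proved that the capacity of the block, meaning the product of width, depth and precision, must be $\Omega(\sqrt n)$. They also introduced \mura{} blocks, which follow $m$ attention links through the cache and solve the task with logarithmic capacity. An attention layer alone needs $\Omega(n\log n)$ bits~\cite{peng}, and so do recurrent layers alone. Eitan et al.\ note that their weaker bound leaves room for the combination to be more powerful, and ask whether the bound is tight.

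It is natural to expect that the true capacity is close to linear, at least for large $m$. A state of $n^{1-\delta}$ bits can list the answers to a vanishing fraction of the queries, and the attention layer can read a vanishing fraction of each table. This leads to our question: \emph{can a polynomially sublinear recurrent state replace an arbitrarily long chain of dependent retrievals?}

We show that it can, for every fixed chain length. The state holds a linear code of the \emph{intermediate results of a parallel computation}. Consider many small machines that answer all $n$ queries at once, by exchanging messages for a constant number of rounds. We place the machines on a Boolean cube and write each round of communication, over $\F$, as a map between nearby machines plus a map of low rank. The state records the low-rank parts. Once these are known, the final content of a machine depends only on the inputs of the machines near it. One attention layer can fetch those inputs, and the recurrent layer can replay the computation. The recurrent layer builds the state by the same replay, one machine per token.

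The result concerns expressive power in the model of~\cite{eym}, where recurrent maps are unrestricted. The saving in the exponent is very small and we do not optimize it. We do not determine the optimal exponent, so the tightness of $\sqrt n$ itself remains open.

Our contributions are as follows.
\begin{itemize}
\item \textbf{Multi-hop retrieval without hops.} For every fixed $m\geq 2$, one conventional block computes $m$-function composition, and more generally exact-match $m$-hop neighborhoods, with capacity $N^{1-\Omega(1/\log^2m)}$ on sequences of length $N$ (Theorem~\ref{thm:main}).
\item \textbf{A general simulation.} The construction applies to every task that can be answered by a few lookups in an index built by a constant-depth network of small gates (Theorems~\ref{thm:replay} and~\ref{thm:simulation}).
\item \textbf{Necessity of both ingredients.} A polynomial saving in capacity requires recurrence after attention, as well as polynomially many bits of attention output (Proposition~\ref{prop:lower}).
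\item \textbf{Consequences for lower-bound methods.} We obtain polynomially sublinear non-adaptive data structures for constant-round parallel computations (Corollary~\ref{cor:advice}). In particular, the function-inversion hypothesis that Corrigan-Gibbs and Kogan~\cite{cgk} showed would imply circuit lower bounds is false.
\end{itemize}

\section{Conventional Hybrid Blocks and Their Limitations}

This section recalls the model of~\cite{eym}, defines our two tasks, and identifies the resources that any sublinear solution must use. We write $[n]=\{1,\dots,n\}$, and logarithms are in base two.

\subsection{Blocks and Tasks}

\begin{definition}
A \emph{recurrent layer} of width $d$ has a fixed initial state $h_0\in\mathbb R^d$ and arbitrary maps $f,g$. On inputs $x_1,\dots,x_N\in\mathbb R^d$ it sets $h_i=f(h_{i-1},x_i)\in\mathbb R^d$ and outputs $g(h_i,x_i)\in\mathbb R^d$. A \emph{conventional hybrid block} applies $\Lpre$ recurrent layers, one causal multi-head softmax attention layer with a residual connection, and $\Lpost$ further recurrent layers. With $p$ bits per scalar, its \emph{capacity} is
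\[
C=pd\,(\Lpre+\Lpost+1).
\]
\end{definition}

These are top-$0$ access blocks in the terminology of~\cite{eym}. Our capacity also charges for the pre-attention layers, which only strengthens our upper bounds. We call a head \emph{active} if its part of the output projection is nonzero. Appendix~\ref{app:prelim} gives the conventions for embeddings and arithmetic.

\begin{definition}
In \emph{$m$-function composition}, the input lists the tables of $f_1,\dots,f_m:[n]\to[n]$ in this order, one value per token, followed by $x\in[n]$. Its length is $N=mn+1$. The required output at the last position is $(f_1\circ\cdots\circ f_m)(x)$.
\end{definition}

The second task asks for the neighborhoods that \mura{} retrieves, in the case where attention links are exact matches between a query and a key.

\begin{definition}
In \emph{$(\kappa,m)$-retrieval}, each token $a_i$, $i\in[N]$, consists of $\key_i\in[N]$, $\qry_i\in[N]$ and a payload of $O(\log N)$ bits. Let $\Nb_1(i)$ contain $i$ and the $\kappa$ largest positions $j<i$ with $\key_j=\qry_i$, or all of them if there are fewer. Set
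\[
\Nb_{s+1}(i)=\bigcup_{j\in\Nb_s(i)}\Nb_1(j).
\]
At \emph{every} position $i$, the required output is the set $\{(j,a_j):j\in\Nb_m(i)\}$.
\end{definition}

Composition is a special case of $(1,m)$-retrieval. Let the key of a token be its position and its payload be its value. Let its query be the position, in the preceding table, that this value points to. Tokens of the first table get the query $N$, which has no earlier match. These fields depend only on the token and its position. The answer is the payload at the earliest position of $\Nb_m(N)$.

\subsection{What a Sublinear Block Must Use}

The next proposition follows from standard communication arguments. It separates the two memories of the block.

\begin{proposition}\label{prop:lower}
Suppose a conventional block computes $m$-function composition, where $m\geq2$. Let $r\geq1$ bound the total number of bits in its recurrent states. Let $t\geq1$ bound the number of bits in the weighted sums and normalizers of its active heads at one position. Then:
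\begin{enumerate}
\item[(a)] $rt=\Omega(n)$;
\item[(b)] if $\Lpost=0$, then $r+t=\Omega(n)$, and hence $C=\Omega(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Fix the recurrent states at the table boundaries. For (a), a set of about $n/(4t)$ queries receives too little information about $f_1$ to be answered with probability above $2^{-\Omega(n/t)}$. For (b), the inputs consistent with the fixed states form a product set, on which some value $f_2(x)$ still ranges over many addresses. Appendix~\ref{app:lower} has the details.
\end{proof}

Thus the only candidates for capacity $n^{1-\Omega(1)}$ are blocks with recurrence after attention and $t=n^{\Omega(1)}$. We show next that these two features are enough.

\section{Coded Retrieval from Recurrent Memory}

We first describe the sketch without reference to sequence models. We then implement it in a hybrid block and apply it to retrieval.

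\subsection{Local Networks and Their Sketches}

\begin{definition}
A \emph{network} acts on $R$ registers of $b$ bits each. Each of its $D$ layers partitions the registers into groups, called \emph{gates}, and replaces the contents of each gate by an arbitrary function of those contents. The partitions and functions do not depend on the input. The network has \emph{locality} $B$ if every gate contains at most $B$ registers.
\end{definition}

With locality $R^{\gamma}$, a constant number of layers lets every output depend on every input, and suffices for sorting. The following theorem shows that a short sketch removes almost all of this dependence.

\begin{theorem}\label{thm:replay}
Let $B\geq2$ be a power of two and $k\geq1$. Consider a network with $B^{k+1}$ registers of $b$ bits, locality $B$ and depth $D$, and put $\varepsilon=1/(128k^4D^2)$. There is a map $X\mapsto\sigma(X)$ from inputs to strings of at most
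\[
8kDb\,B^{k+1-\varepsilon}
\]
bits with the following properties.
\begin{enumerate}
\item[(i)] Each output register is a function of $\sigma(X)$ and of at most $2B^2$ input registers.
\item[(ii)] The string $\sigma(X)$ can be built from the zero string in $DB^k$ steps. Each step updates the current string using only that string and at most $2B^2$ input registers.
\end{enumerate}
In both parts, the choice of input registers does not depend on $X$.
\end{theorem}

\begin{proof}[Proof sketch]
Distribute the gates of each layer over $B^k$ machines indexed by a Boolean cube. Let $z_\ell$ be the memory of all machines after layer $\ell$. Then $z_{\ell+1}=G_{\ell+1}(P_\ell z_\ell)$, where $P_\ell$ is a fixed permutation of bits and $G_{\ell+1}$ acts within machines.

Bene\v{s} routing expresses $P_\ell$ through translations of the cube. By the polynomial method, a translation is the sum over $\F$ of a short-range map and a low-rank map. This gives $P_\ell=A_\ell+U_\ell V_\ell$, where $A_\ell$ has short range and $V_\ell$ has few rows. The sketch consists of the vectors $\sigma_\ell=V_\ell z_\ell$, and
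\begin{equation}\label{eq:replay}
z_{\ell+1}=G_{\ell+1}(A_\ell z_\ell+U_\ell\sigma_\ell).
\end{equation}
Given the sketch, this recursion has short range, although the gates are nonlinear. This proves (i). For (ii), $\sigma_\ell$ is a sum with one term per machine, and each term can be computed by~\eqref{eq:replay} from $\sigma_1,\dots,\sigma_{\ell-1}$. The full proof is in Appendix~\ref{app:replay}.
\end{proof}

\subsection{The Expressive Power of Conventional Hybrid Blocks}

A block cannot finish preprocessing a token at the moment it arrives. We therefore consider tasks that can be answered from an index of an older prefix together with the tokens that follow it.

\begin{definition}\label{def:index}
Consider a task that prescribes an output for each prefix $a_1,\dots,a_i$ of a sequence of length $N$. Let $X_j$ be the network input with $a_1,\dots,a_j$ in the first $j$ registers and blanks elsewhere. A network with at least $N$ registers \emph{indexes the task with $Q$ lookups} if, for all $0\leq j<i\leq N$, the tuple $(j,a_{j+1},\dots,a_i)$ determines at most $Q$ registers whose final contents on input $X_j$, together with that tuple, determine the output at position $i$.
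\end{definition}

\begin{theorem}\label{thm:simulation}
Suppose a task with tokens and outputs of $O(\log N)$ bits is indexed with $Q$ lookups by a network as in Theorem~\ref{thm:replay}. Then a conventional block with $\Lpre=\Lpost=1$ and $p=O(\log N)$ computes it at every position. The block has at most $2(Q+1)B^2$ active heads, each of dimension four, and width
\[
d=O\bigl(kDb\,B^{k+1-\varepsilon}+QB^2\bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Divide the sequence into epochs of $w=DB^k$ tokens. During each epoch, the post-attention layer builds the sketch of everything before that epoch, performing one step per token. Meanwhile it answers queries from the sketch completed in the previous epoch. The pre-attention layer remembers the last $2w$ tokens and computes which positions both activities need. Each active head copies the token at one such position. See Appendix~\ref{app:simulation}.
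\end{proof}

Our main result follows by constructing an index for retrieval.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds. For all fixed $\kappa\geq1$ and $m\geq2$ and all sufficiently large $N$, a conventional hybrid block with $\Lpre=\Lpost=1$ and $p=O(\log N)$ computes $(\kappa,m)$-retrieval on every input, with capacity
\[
C\leq N^{1-c_\gamma/\log^2m}.
\]
It has at most $N^\gamma$ active heads, each of which copies one input token. In particular, one conventional block computes $m$-function composition with capacity $O\bigl(n^{1-c_\gamma/\log^2m}\bigr)$.
\end{theorem}

\begin{proof}[Proof sketch]
The index lists, for every $q\in[N]$, the $m$-hop neighborhood that a new token with query $q$ would have in the prefix. A constant-depth network can answer a batch of search requests by sorting. One batch finds all one-hop neighborhoods, and each further batch doubles the number of hops. Hence depth $D=O_k(\log m)$ suffices. We choose $k$ with $2/(k+1)<\gamma$ and apply Theorem~\ref{thm:simulation}. See Appendix~\ref{app:main}.
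\end{proof}

\paragraph{Remark.}
Together with Proposition~\ref{prop:lower}(a), this gives a dichotomy for every fixed $m\geq2$. Composition is possible with a recurrent state of $n^{1-\Omega(1)}$ bits if and only if attention may return $n^{\Omega(1)}$ bits. Moreover, increasing the fixed number of functions never restores the linear cost that holds for attention alone or recurrence alone.

\subsection{Consequences for Lower-Bound Methods}

A \emph{non-adaptive data structure} for a map between strings consists of an advice string, which may depend on the whole input, and a rule that computes each output symbol from the advice and a fixed set of input symbols, called its probes. This is Valiant's common-bits model~\cite{valiant,cgk}.

In a deterministic \emph{massively parallel computation} (MPC), $P$ machines hold $S$ words of $O(\log n)$ bits each. In a round, every machine computes arbitrarily and then sends words to machines of its choice, itself included. No machine may send or receive more than $S$ words. Input and output symbols occupy fixed locations.

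\begin{corollary}\label{cor:advice}
For every $\gamma>0$, each of the following maps has, for some $\delta>0$, a non-adaptive data structure with $O(n^{\gamma})$ probes and $O(n^{1-\delta})$ bits of advice:
\begin{enumerate}
\item[(a)] sorting $n$ words, inverting a function $[n]\to[n]$ at every point, and composing any fixed number of functions $[n]\to[n]$;
\item[(b)] any map on $n$ words that has, for every $\alpha\in(0,1)$, an $O_\alpha(1)$-round MPC algorithm with $S=O(n^\alpha)$ and $PS=n^{1+o(1)}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:advice}. Corrigan-Gibbs and Kogan~\cite{cgk} proved that new circuit lower bounds would follow if, for some $\gamma>0$, non-adaptive function inversion with $n^\gamma$ probes required $\omega(n\log n/\log\log n)$ bits of advice; see also~\cite{dkks}. Part (a) shows that this hypothesis is false.

The corollary also limits the number-on-the-forehead reduction used in~\cite{eym}. The player who sees all tables sends the advice. A player who sees $f_1$ and $x$ sends the probed entries of $f_1$. The last player sees everything except $f_1$ and can now decode. The cost is $n^{1-\Omega(1)}$, so that reduction cannot prove a near-linear bound.

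\section{Related Work}

\paragraph{Expressivity of hybrid models.}
Function composition has been used to prove lower bounds for one attention layer~\cite{peng}, for deep decoders~\cite{cpw}, and for deep hybrids~\cite{ye}. Cooper et al.~\cite{cooper} construct hybrids that outperform both of their components, with a recurrent layer that summarizes the context for a later attention layer. Proposition~\ref{prop:lower}(b) shows that this order of layers cannot give sublinear capacity for our task. Sanford, Hsu and Telgarsky~\cite{sht} relate transformer depth to MPC rounds and solve multi-hop retrieval by doubling in logarithmic depth. We also use doubling, but its rounds affect only the size of the recurrent state, and the number of attention layers stays at one. The closest work is~\cite{eym}, whose model and open question we take up. To our knowledge, no polynomially sublinear upper bound was known for composition in their conventional blocks.

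\paragraph{Coding with side information and matrix rigidity.}
Serving many receivers with one coded message is the principle of coded caching~\cite{man} and coded distributed computing~\cite{lmya}. For Boolean three-party pointer jumping, parity messages give cost $O(n\log\log n/\log n)$~\cite{prs,bs}. Babai et al.~\cite{bgkl} obtained a polynomial saving when the pointer map is a translation of the Boolean cube. Our Lemma~\ref{lem:translation} is a form of the non-rigidity theorem of Dvir and Edelman~\cite{de} in which the sparse part is confined to a Hamming ball. Their theorem builds on~\cite{clp} and follows the work of Alman and Williams~\cite{aw}. Dvir and Liu~\cite{dl} use the fact that sparse-plus-low-rank decompositions can be multiplied. These rigidity results concern linear maps known to the decoder. Here the tables that determine the routing are themselves hidden from the decoder, the computation is nonlinear, and the advice must be built online in a memory no larger than itself. We also use the classical routing and sorting networks of Bene\v{s}~\cite{benes} and Leighton~\cite{leighton}.

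\section{Conclusion}

One attention layer and two recurrent layers can follow any fixed number of retrieval hops with polynomially sublinear capacity. The recurrent state does this by storing a code that becomes decodable when combined with a small part of the KV cache. Explicit retrieval hops remain far more economical, since \mura{} needs only logarithmic capacity. For conventional blocks, the optimal exponent for $m$ functions now lies between $1/2$ and $1-\Omega(1/\log^2m)$. It is open whether it equals $1/2$ for $m=2$, and whether it tends to one as $m$ grows.

\begin{thebibliography}{99}\small
\bibitem{aw} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{bgkl} L. Babai, A. G\'al, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 2003.
\bibitem{benes} V. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
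\bibitem{bs} J. Brody and M. Sanchez. Dependent random graphs and multi-party pointer jumping. \emph{RANDOM}, 2015.
\bibitem{cpw} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{cooper} J. Cooper, I. Diakonikolas, M. Ma and F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859, 2026.
\bibitem{cgk} H. Corrigan-Gibbs and D. Kogan. The function-inversion problem: barriers and opportunities. \emph{TCC}, 2019.
\bibitem{clp} E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.}, 2017.
\bibitem{de} Z. Dvir and B. Edelman. Matrix rigidity and the Croot--Lev--Pach lemma. \emph{Theory of Computing}, 2019.
\bibitem{dl} Z. Dvir and A. Liu. Fourier and circulant matrices are not rigid. arXiv:1902.07334, 2019.
\bibitem{dkks} P. Dvo\v{r}\'ak, M. Kouck\'y, K. Kr\'al and V. Sl\'ivov\'a. Data structures lower bounds and popular conjectures. arXiv:2102.09294, 2021.
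\bibitem{eym} Y. Eitan, G. Yehudai and H. Maron. Improving the expressive power of hybrid sequence models via multi-hop retrieval. arXiv:2610.25250, 2026.
\bibitem{leighton} T. Leighton. Tight bounds on the complexity of parallel sorting. \emph{IEEE Trans. Computers}, 1985.
\bibitem{lmya} S. Li, M. Maddah-Ali, Q. Yu and A. S. Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{man} M. Maddah-Ali and U. Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{peng} B. Peng, S. Narayanan and C. Papadimitriou. On limitations of the Transformer architecture. \emph{COLM}, 2024.
\bibitem{prs} P. Pudl\'ak, V. R\"odl and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. \emph{SIAM J. Comput.}, 1997.
\bibitem{sht} C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.
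\bibitem{valiant} L. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\bibitem{vw} E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 2009.
\bibitem{ye} X. Ye, X. He, C. Liao, C. Wu and P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
\end{thebibliography}

\appendix

\section{Additional Preliminaries}\label{app:prelim}

\paragraph{Embeddings and arithmetic.}
We use the conventions of~\cite{eym}. The embedding is an arbitrary function of a token and its position, and the unembedding is an arbitrary function of the final representation at a position. A head of dimension $d_h$ divides its query--key products by $\sqrt{d_h}$ and applies a positive quantized exponential. It accumulates the weighted sum of values and the sum of weights exactly, in $p$-bit scalars, and then divides and rounds. In particular, the sums over disjoint sets of positions can be merged without error. Our construction uses a fixed-point format and rounds the exponential upward. It is equally correct with exact softmax.

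\paragraph{Binomial estimates.}
By Hoeffding's inequality, for $\rho\geq0$ at most $2^\tau e^{-\rho^2/(2\tau)}$ subsets of $[\tau]$ have size below $(\tau-\rho)/2$. The same bound holds for size above $(\tau+\rho)/2$. For $\eta\leq1/2$, a Hamming ball of radius $\eta s$ in $\F^s$ has at most $2^{H(\eta)s}\leq2^{2\sqrt\eta\,s}$ points, where $H$ is the binary entropy function.

\section{Theorem Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Part (a) is an asymmetric form of the three-party pointer-jumping bound; see~\cite{vw}.

\begin{proof}
Fix $f_3,\dots,f_m$ to be the identity. Let $s$ consist of the states of all pre-attention layers at position $n$ and the states of all recurrent layers at position $N-1$. It has at most $2r$ bits.

The pair $(s,x)$ determines the attention queries at position $N$. Let $\beta_x(s,f_1)\in\{0,1\}^t$ be the partial sums of the active heads over the first table, for those queries. All later keys and values are determined by $(s,f_2,x)$. Hence the output of the block has the form
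\[
\Phi\bigl(s,\beta_x(s,f_1),f_2,x\bigr).
\]

\emph{(a)} Let $q=\lfloor(n-2)/(4t)\rfloor$. If $q=0$ then $t=\Omega(n)$, so assume $q\geq1$. Fix $s$ to its most frequent value over uniform $f_1,f_2$. With this $s$, the displayed expression equals $f_1(f_2(x))$ for all $x\in[q]$ with probability at least $2^{-2r}$. Draw one $f_1$ and $2t$ independent copies of $f_2$. By Jensen's inequality, all $2tq$ resulting equations hold with probability at least $2^{-4rt}$.

We bound this probability from above by a union bound over the $2^{tq}$ values of $(\beta_x)_{x\in[q]}$. Once such a value is substituted, the predictions do not depend on $f_1$. They are then all correct with probability at most $\mathbb E[n^{-J}]$, where $J$ counts the distinct values among $2tq$ independent uniform addresses. Each address repeats an earlier one with conditional probability at most $2tq/n$. Therefore
\[
\mathbb E[n^{-J}]\leq\Bigl(\frac{1+2tq}{n}\Bigr)^{2tq}\leq2^{-2tq}.
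\]
It follows that $2^{-4rt}\leq2^{-tq}$, so $r\geq q/4$ and $rt=\Omega(n)$.

\emph{(b)} Now the states at position $n$ depend only on $f_1$, and the states at $N-1$ depend only on those states and $f_2$. Fix the most frequent value of each in turn. This makes $s$ constant on a product $\mathcal F_1\times\mathcal F_2$ of two families, each of density at least $2^{-r}$.

For some $x$, the set $Y=\{f_2(x):f_2\in\mathcal F_2\}$ has at least $|\mathcal F_2|^{1/n}\geq n2^{-r/n}$ elements. Fixing the most frequent value of $\beta_x$ leaves a subfamily of $\mathcal F_1$ of density at least $2^{-r-t}$. By correctness, all of its members agree on $Y$. Thus $r+t\geq n2^{-r/n}\log n$. So either $r\geq n$ or $r+t\geq(n\log n)/2$. Since we may take $r+t=O(C)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:replay}}\label{app:replay}

Write $B=2^\tau$. We use $B^k$ \emph{machines}, indexed by $u\in(\F^\tau)^k$, and call the $k$ components of $u$ its \emph{digits}. Each machine has $W=2Bb$ one-bit \emph{slots}, so the total memory is a vector in $\F^{B^kW}$.

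A map on memories is \emph{$\rho$-local} if the new content of each machine $u$ depends only on the old contents of machines within Hamming distance $\rho$ of $u$. Distance is measured on all $k\tau$ bits, and $\rho\geq0$ need not be an integer. Localities add under composition. All ranks below are over $\F$.

\begin{lemma}\label{lem:translation}
For $v\in\F^\tau$, let $T_v$ act on functions $\phi:\F^\tau\to\F$ by $(T_v\phi)(u)=\phi(u+v)$. For every $\rho\geq0$ we can write $T_v=A+E$, where $A$ is a sum of translations by vectors of weight at most $\rho$, and $\rank E\leq2Be^{-\rho^2/(2\tau)}$.
\end{lemma}

\begin{proof}
Identify the functions with the group algebra $\F[y_1,\dots,y_\tau]/(y_1^2-1,\dots,y_\tau^2-1)$, and identify $v$ with its support. Then $T_v$ is multiplication by $y^v=\prod_{i\in v}y_i$. Put $\zeta_i=1+y_i$. We have $\zeta_i^2=0$, and the monomials $\zeta^I$, $I\subseteq[\tau]$, form a basis. Expand
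\[
y^v=\sum_{I\subseteq v,\ |I|\leq\rho}\zeta^I\;+\sum_{I\subseteq v,\ |I|>\rho}\zeta^I,
\]
and let $A$ and $E$ be multiplication by the two sums. Since $\zeta^I=\sum_{I'\subseteq I}y^{I'}$, the map $A$ has the stated form.

If $|J|\geq(\tau-\rho)/2$, then $E\zeta^J$ lies in the span of the monomials of degree above $(\tau+\rho)/2$. So $\rank E$ is at most the number of monomials of degree below $(\tau-\rho)/2$ plus the number of degree above $(\tau+\rho)/2$. Hoeffding's inequality gives the bound.
\end{proof}

\begin{lemma}\label{lem:permutation}
For every $\rho\geq0$, every permutation $P$ of the slots can be written as $P=A+E$, where $A$ is linear and $2k\rho$-local, and $\rank E\leq4kB^kWe^{-\rho^2/(2\tau)}$.
\end{lemma}

\begin{proof}
Divide the slots of each machine into $B$ \emph{bundles} of $W/B$ slots, labeled by $v\in\F^\tau$. The \emph{exchange} in digit $l$ moves bundle $v$ of every machine to the machine obtained by adding $v$ to digit $l$. As a linear map, it is a direct sum of $B^{k-1}W$ translations $T_v$. By Lemma~\ref{lem:translation}, it is a $\rho$-local linear map plus a map of rank at most $2B^kWe^{-\rho^2/(2\tau)}$.

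We claim that $P$ is a product of the exchanges in digits $1,\dots,k,k,\dots,1$, interleaved with permutations inside machines. This is the construction of Bene\v{s}, and we prove it by induction on $k$. The case $k=0$ is trivial.

For $k\geq1$, form a bipartite multigraph with one edge for each slot, joining its machine to its destination machine. The graph is $W$-regular, so by K\H{o}nig's theorem it splits into $W$ perfect matchings. Group these into $B$ classes of equal size, labeled by $c\in\F^\tau$. Write a machine as $(a,u')$, where $a$ is its first digit, and proceed in three stages.
\begin{enumerate}
\item Machine $(a,u')$ puts its bits of class $c$ in bundle $a+c$. The exchange in digit $1$ takes them to $(c,u')$.
\item Among the machines with first digit $c$, move each bit with destination $(a'',u'')$ to bundle $c+a''$ of machine $(c,u'')$. Exactly $W/B$ bits of class $c$ have this destination, so this is a permutation of the slots of those machines. Apply the induction hypothesis to all $c$ in parallel.
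\item A second exchange in digit $1$ takes every bit to its destination machine, which then permutes its slots.
\end{enumerate}
This proves the claim.

Permutations inside machines are $0$-local. If $P_1=A_1+E_1$ and $P_2=A_2+E_2$, then $P_1P_2=A_1A_2+(E_1P_2+A_1E_2)$. Thus both the localities and the rank bounds add over the $2k$ exchanges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
\textbf{Placing the network on the machines.}
For each layer, assign whole gates to a machine until it holds at least $B$ registers, and then move to the next machine. This uses at most $B^k$ machines, each holding fewer than $2B$ registers, which fit in its $W$ slots. Unused slots hold zero.

In this layout, layer $\ell$ is a $0$-local map $G_\ell$. Passing from the layout of layer $\ell$ to that of layer $\ell+1$ is a fixed permutation $P_\ell$ of the slots. Let $z_0$ be the input in the first layout, and set
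\[
z_1=G_1(z_0),\qquad z_{\ell+1}=G_{\ell+1}(P_\ell z_\ell)\quad(1\leq\ell<D).
\]
Each output register occupies fixed slots of one machine in $z_D$.

\textbf{The sketch.}
Apply Lemma~\ref{lem:permutation} with $\rho=\tau/(8k^2D)$, so that $e^{-\rho^2/(2\tau)}=e^{-\varepsilon\tau}\leq B^{-\varepsilon}$. Factoring the low-rank term gives $P_\ell=A_\ell+U_\ell V_\ell$, where $V_\ell$ has at most $8kbB^{k+1-\varepsilon}$ rows. These matrices do not depend on the input. Define $\sigma_\ell=V_\ell z_\ell$ and $\sigma(X)=(\sigma_1,\dots,\sigma_{D-1})$. This string has the claimed length, and~\eqref{eq:replay} holds.

\textbf{Decoding.}
For fixed $\sigma_\ell$, the right side of~\eqref{eq:replay} is a $2k\rho$-local function of $z_\ell$. By induction on $\ell$, the content $z_\ell[u]$ of machine $u$ is determined by $\sigma_1,\dots,\sigma_{\ell-1}$ and by the contents of $z_0$ within distance $2k\rho(\ell-1)$ of $u$. This radius is at most
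\[
2k\rho D=\frac{\tau}{4k}=\eta\cdot k\tau,\qquad\text{where }\eta=\frac1{4k^2}.
\]
The ball of this radius has at most $2^{2\sqrt\eta\,k\tau}=B$ machines, which hold at most $2B^2$ input registers. Taking $\ell=D$ proves (i).

\textbf{Building the sketch.}
Let $V_{\ell,u}$ consist of the columns of $V_\ell$ that belong to machine $u$, so that $\sigma_\ell=\sum_uV_{\ell,u}z_\ell[u]$. Use one step for each pair $(\ell,u)$, in order of increasing $\ell$. At step $(\ell,u)$, the parts $\sigma_1,\dots,\sigma_{\ell-1}$ are complete. The step reads the ball around $u$, computes $z_\ell[u]$ as above, and adds $V_{\ell,u}z_\ell[u]$ to part $\ell$. This takes $(D-1)B^k$ steps, and adding idle steps proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:simulation}}\label{app:simulation}

\begin{proof}
Encode tokens as integers in $[K]$, where $K=N^{O(1)}$. The embedding records $(a_i,i)$.

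\textbf{Schedule.}
Let $w=DB^k$. For a position $i$, define
\[
j^+=w\lfloor(i-1)/w\rfloor,\qquad j^-=\max\{j^+-w,0\}.
\]
Then $1\leq i-j^+\leq w$ and $1\leq i-j^-\leq2w$. Position $i$ has two jobs. It performs step $i-j^+$ in the construction of $\sigma(X_{j^+})$. It also computes its own output from $\sigma(X_{j^-})$, using Definition~\ref{def:index} with $j=j^-$.

By Theorem~\ref{thm:replay}, these jobs read at most $h'=2(Q+1)B^2$ input registers in total. Their indices are determined by $i$ and the last $2w$ tokens. Register $u$ of $X_j$ holds $a_u$ if $u\leq j$ and is blank otherwise. It is therefore enough to fetch $h'$ tokens from positions in $[i]$, padding the list with the position $i$ if necessary.

\textbf{Pre-attention layer.}
Its state holds the last $2w$ tokens. Its output consists of these tokens, the scalars $1,i,i^2,a_i$, the pair $(u,u^2)$ for each of the $h'$ positions $u$ to be fetched, and $h'$ workspace coordinates equal to zero.

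\textbf{Attention layer.}
Use $d/4$ heads of dimension four. All projections are zero except those of $h'$ heads. Put $\lambda=\lceil\log(8NK)\rceil$. The head responsible for position $u$ uses the query $2\lambda(2u,-1,-u^2,0)$. At position $j$ it uses the key $(j,j^2,1,0)$ and the value $(a_j,0,0,0)$. All three are linear functions of the layer's input.

The scaled logit is $-\lambda(j-u)^2$. On the fixed-point grid of spacing $2^{-\lambda}$, position $u$ has weight $1$ and every other position has weight at most $2^{-\lambda}$. After division and rounding, the first output coordinate differs from $a_u$ by at most $NK2^{-\lambda}+2^{-\lambda}\leq1/4$. The output projection writes it to that head's workspace coordinate, and the residual connection preserves all other coordinates. Every quantity has magnitude $N^{O(1)}$, so $p=O(\log N)$ suffices.

\textbf{Post-attention layer.}
Its state holds a \emph{finished} string and a \emph{partial} string, with one bit per coordinate. Initially these are the constant $\sigma(X_0)$ and zero. Both maps of the layer recover the fetched tokens by rounding the workspace to the nearest integers.

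If $i-j^+=1$ and $i>1$, the transition first replaces the finished string by the partial string and resets the latter to zero. In all cases it then applies step $i-j^+$, for the input $X_{j^+}$, to the partial string. By Theorem~\ref{thm:replay}(ii), the partial string equals $\sigma(X_{j^+})$ at the end of the epoch. Hence the finished string equals $\sigma(X_{j^-})$ at every position.

The output map recovers the $Q$ required registers by Theorem~\ref{thm:replay}(i). It combines them with $a_{j^-+1},\dots,a_i$ to obtain the answer, which the unembedding reads off.

\textbf{Width.}
We need $O(w+h')$ coordinates for token representations and twice the sketch length for the state. We also take $d$ divisible by four and at least $4h'$. Since $w\leq DB^{k+1-\varepsilon}$, the stated bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two standard primitives. In both lemmas, $k$ is fixed, $B$ is a sufficiently large power of two, and the network has $R=B^{k+1}$ registers and locality $B$.

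\begin{lemma}\label{lem:sort}
A network of depth $O_k(1)$ sorts the registers according to any fixed total order on their contents.
\end{lemma}

\begin{proof}
Leighton's columnsort~\cite{leighton} sorts $rs$ items whenever $r$ is even, $s$ divides $r$, and $r\geq2(s-1)^2$. It consists of four layers, each of which sorts fixed disjoint groups of $r$ or $r/2$ items.

For $M=2^\mu\geq2$ items, take $s=2^{\lfloor(\mu-1)/3\rfloor}$ and $r=M/s$. Then $r\geq2s^2$ and $r\leq2M^{2/3}$. Start with one gate that sorts all $R$ registers, and repeatedly replace every gate by such a four-layer network. After $j$ repetitions, the depth is at most $4^j$ and every gate size is a power of two that is at most $8R^{(2/3)^j}$. Once $(2/3)^j\leq1/(2k+2)$, this size is at most $8\sqrt B\leq B$.
\end{proof}

In a \emph{batched search}, each register holds an entry, a request, or nothing, along with auxiliary data. An \emph{entry} has a label and a value. Labels come from a totally ordered set, and different entries have different labels. A \emph{request} $(y,l)$ asks for the entry with the $l$-th largest label among those at most $y$. Each request must receive that entry, or learn that none exists, and every register must keep its original data.

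\begin{lemma}\label{lem:search}
A network of depth $O_k(1)$ performs a batched search. Records of $b$ bits require registers of $O(b+\log R)$ bits.
\end{lemma}

\begin{proof}
First suppose that all requests have $l=1$. Tag every record with its register index. Sort the records by label, placing entries before requests with the same label and empty records last. The correct entry for a request is now the nearest entry before it.

Give every record a \emph{candidate} field. Initially an entry is its own candidate and a request has none. We use gates in which each request $(y,1)$ adopts, among the candidates present in the gate, the one with the largest label at most $y$. A request that holds its correct entry never changes it, and a request with no correct entry never acquires a candidate.

Let $M=B/2$. For $s=0,\dots,k+1$, stage $s$ lists each residue class of register indices modulo $M^s$ in increasing order. It applies one layer of gates to consecutive blocks of $2M$ registers in each list, and a second layer with the block boundaries shifted by $M$. Two registers of one class at distance less than $M^{s+1}$ share a gate in one of these layers.

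We claim that before stage $s$, every request at distance less than $M^s$ from its correct entry holds that entry. This is vacuous for $s=0$. For the inductive step, consider a request at distance $\Delta<M^{s+1}$ from its correct entry. The record at distance $\Delta\bmod M^s$ after that entry is either the entry itself or a request with the same correct entry. It therefore already holds the entry, and it shares a gate with our request during stage $s$. This proves the claim. Since $M^{k+2}\geq R$ for large $B$, all requests are answered after the last stage. Sorting by tag returns every record to its register.

For general $l$, first sort the entries by label into the initial registers, attach to each its rank, and sort back by tag. One search of the kind above tells each request the rank $\iota$ of the largest label at most $y$. A second search, with ranks as labels, retrieves the entry of rank $\iota-l+1$ if that rank exists.
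\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\geq2$ with $2/(k+1)<\gamma$, and put $Q=(\kappa+1)^{2m}$. Let $B$ be the least power of two with $B^{k+1}\geq2N(Q+1)$. Then $B^{k+1}=\Theta(N)$, with constants depending on $k,\kappa,m$.

\textbf{The index.}
On input $X_j$, the \emph{nodes} are the positions $1,\dots,j$ together with one \emph{virtual node} $N+q$ for each $q\in[N]$. The virtual node $N+q$ has query $q$ and no key. Define $\Nb_s(v)$ for all nodes as in the retrieval task. For an actual position this agrees with its neighborhood in the full sequence, because links point backward.

Each $v\in[2N]$ owns $Q+1$ registers, one of which is register $v$. For large $N$ they fit in one gate, so each node can compute on its own registers in one layer. An index $v\leq N$ whose input register is blank remains idle.

In a first batched search, each position $v\leq j$ supplies an entry with label $(\key_v,v)$, ordered lexicographically, and value $a_v$. Each node $v$ issues the requests $((\qry_v,v-1),l)$ for $l\in[\kappa]$, and discards answers whose key differs from $\qry_v$. It now knows $\Nb_1(v)$, together with the tokens at those positions.

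Suppose every node knows $\Nb_s(v)$ and its tokens, where $s<m$. Each node $v$ supplies this list as an entry with label $v$, and requests the list of every member of $\Nb_s(v)$. Since
\[
\Nb_{2s}(v)=\bigcup_{v'\in\Nb_s(v)}\Nb_s(v'),
\]
one batched search doubles $s$. After $\lceil\log m\rceil$ repetitions, register $v$ holds $\Nb_s(v)$ for some $m\leq s<2m$, and this set contains $\Nb_m(v)$. Every list has at most $Q$ members, so $b=O(\log N)$. The depth satisfies $D\leq D_k\log m$, where $D_k$ depends only on $k$.

\textbf{Answering from the index.}
Fix $j<i$ and call $\{j+1,\dots,i\}$ the window. Since links point backward and prefer recent positions, the window determines $Y=\Nb_m(i)\cap\{j+1,\dots,i\}$. Look up register $N+\qry_v$ for each $v\in Y$. This takes at most $Q$ lookups. Let $Z$ consist of the window and all actual positions in the retrieved lists. The tokens at all positions of $Z$ are known.

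We check that $\Nb_m(i)\subseteq Z$. Consider a chain of at most $m$ links from $i$ that leaves the window, and let $v\in Y$ be its last position in the window. The next position is among the $\kappa$ latest positions in $[j]$ with key $\qry_v$. It is therefore linked from the virtual node $N+\qry_v$, and the rest of the chain lies in $\Nb_m(N+\qry_v)$.

Now run the definition of $\Nb_m(i)$ using only the positions in $Z$. At each hop the true latest matches belong to $Z$, so they are also the latest matches within $Z$. The result is exactly $\Nb_m(i)$. Hence the network indexes the task with $Q$ lookups.

\textbf{Capacity.}
Theorem~\ref{thm:simulation} gives a block with $O(N^{2/(k+1)})$ active heads, which is at most $N^\gamma$ for large $N$. Since $k\geq2$ and $\varepsilon\leq 1$, we have $B^2\leq B^{k+1-\varepsilon}$. The capacity is therefore
\[
3pd=O\bigl(N^{1-\varepsilon/(k+1)}\log^2N\bigr),\qquad
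\varepsilon\geq\frac1{128k^4D_k^2\log^2m}.
\]
The constant $c_\gamma=1/\bigl(256(k+1)k^4D_k^2\bigr)$ depends only on $\gamma$. For large $N$ the capacity is at most $N^{1-c_\gamma/\log^2m}$. The statement for composition follows by taking $\kappa=1$ and $N=mn+1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:advice}}\label{app:advice}

\begin{proof}
Choose $k$ with $2/(k+1)<\gamma$. It suffices to compute the map by a constant-depth network with locality $B$ and $B^{k+1}=n^{1+o(1)}$ registers of $O(\log n)$ bits, where registers that hold no input start from constants. Theorem~\ref{thm:replay}(i) then gives $2B^2=O(n^\gamma)$ probes and $n^{1-\varepsilon/(k+1)+o(1)}$ bits of advice.

\emph{(a)} Sorting is Lemma~\ref{lem:sort}, after padding with maximal elements. To invert $f$, use entries labeled $(f(x),x)$ and one request $((y,n),1)$ for each $y$. The answer has first component $y$ exactly when $y$ has a preimage, and its second component is then a preimage. Composing $m$ tables takes $m-1$ successive batched searches.

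\emph{(b)} Take $\alpha=1/(k+2)$, and let $B$ be the least power of two with $B^{k+1}\geq2PS$. Give each MPC machine $2S$ registers. For large $n$ we have $2S\leq B$, so the local computation of a round takes one layer. Outgoing words become entries labeled by destination, sender and serial number, in lexicographic order. Machine $u$ issues the requests $((u,P,S),l)$ for $l\in[S]$ and discards words addressed to other machines. It receives at most $S$ words in the round, so this retrieves all of them. By Lemma~\ref{lem:search}, each round takes $O_k(1)$ layers.
\end{proof}

\end{document}
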